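# THE BEST POWER FOR POWERSGDM: EXACT ACCELERATED RATES IN NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PowerSGDM raises each gradient coordinate to a power $\gamma$ and then adds momentum. Its known non-convex guarantee is $O(\varepsilon^{-2})$ iterations for every $\gamma$, and momentum only worsens the bound. We ask whether the method accelerates, and which power is best. For objectives with a Lipschitz gradient and a $\nu$-Hölder Hessian, and for every $\gamma\in(0,1)$, we prove that the best constant learning rate and momentum find an $\varepsilon$-stationary point in

$$\Theta(\varepsilon^{-2+\chi})\ \text{ iterations},\qquad \chi=\frac{\gamma}{2(1+\gamma)}\min\Big\{\frac{\nu}{1+\nu},\,1-\gamma\Big\}.$$

The unique best power in $(0,1)$ is therefore $1/(1+\nu)$. For Lipschitz Hessians it is the square root, with complexity $\Theta(\varepsilon^{-23/12})$. The upper bound needs no restarts, allows gradient noise, and is dimension-free in the norm associated with the method. The lower bound holds in two dimensions, from zero initial momentum, for the best iterate.

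## 1 INTRODUCTION

The Powerball method (Yuan et al., 2016) replaces each gradient coordinate $z$ by $\mathrm{sign}(z)|z|^\gamma$. The PowerSGD paper (Anonymous, 2019) brought this transformation to stochastic non-convex optimization and combined it with the momentum of Polyak (1964). The resulting method, PowerSGDM, trained quickly in their experiments.

Their theory does not show a speed-up. It gives $O(\varepsilon^{-2})$ iterations, multiplied by $(1+\beta)/(1-\beta)$ for momentum $\beta$, and the power is left to empirical tuning. There is a structural obstacle to doing better. Because the power is applied before the momentum, the driving force is not a gradient, and the usual heavy-ball energy need not decrease. We will see that the method can climb a staircase forever. We show that it nevertheless accelerates, and we determine by how much.

**Related Works:** Non-accelerated guarantees for related nonlinear momentum methods appear in Oikonomidis et al. (2025) and Lu et al. (2026). Shi (2026) notes that a powered gradient generally has no potential, and proves local stability of a flow with nonlinear friction.

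In Euclidean geometry, a Lipschitz Hessian permits $\tilde O(\varepsilon^{-7/4})$ complexity through negative-curvature steps or restarts (Carmon et al., 2017; Li & Lin, 2023). Marumo & Takeda (2024) extend this to Hölder Hessians, and Okamura et al. (2024) treat the heavy-ball differential equation. In a fixed dimension these algorithms are faster than PowerSGDM, but transferring their guarantees to our norms costs a power of the dimension. Bai & Bullins (2025) accelerate $\ell_p$ steepest descent on convex functions and list the non-convex case as future work. We know of no published dimension-free first-order bound below $\varepsilon^{-2}$ for the non-convex $\ell_p$ classes, $p>2$, studied here.

Our discrete energy builds on the view of heavy ball as a damped Störmer–Verlet scheme (see Hairer et al., 2003, for the scheme). Orvieto (2026) uses this view to obtain partial acceleration for strongly convex functions when $\gamma=1$. The lower-bound strategy of showing that each tuning is either slow or non-convergent follows Goujaud et al. (2023).

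Table 1: Iterations needed to reach gradient norm $\varepsilon$ when the gradient and Hessian are Lipschitz.

| Method | Mechanism | Iterations |
|---|---|---|
| PowerSGDM (Anonymous, 2019) | adaptive learning rate | $O(\varepsilon^{-2})$ |
| Heavy ball (Li & Lin, 2023) | restarts and averaging | $O(\varepsilon^{-7/4})$, Euclidean |
| PowerSGDM, $\gamma=1/2$ (this paper) | constant parameters | $\Theta(\varepsilon^{-23/12})$, dimension-free in $\ell_3$ |

**Contributions:**

1. We prove an accelerated non-convex rate for unmodified PowerSGDM, using an energy in which the Hessian plays the role of the mass.
2. We prove a matching lower bound for every constant learning rate and momentum.
3. We identify the best power in terms of the regularity of the Hessian.

**Outline:** Section 2 describes the method and the energy. Section 3 states the bounds, Section 4 optimizes the power, and Section 5 concludes. Full proofs are in the Supplementary Material.

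**Notation:** Fix $\gamma\in(0,1)$ and $\nu\in(0,1]$, and put

$$q=1+\gamma,\qquad p=1+\frac1\gamma,\qquad \zeta=\min\Big\{\frac\nu{1+\nu},1-\gamma\Big\},\qquad \chi=\frac{\zeta}{2p}.$$

Thus $p$ and $q$ are conjugate. Matrices carry the operator norm from $\ell_p$ to $\ell_q$. The map $\sigma(z)=\mathrm{sign}(z)|z|^\gamma$ acts coordinatewise. It is the gradient of $\Phi(z)=\|z\|_q^q/q$, and $\|\sigma(z)\|_p=\|z\|_q^\gamma$. Positive constants $c,C$ depend only on $\gamma,\nu$ unless stated otherwise, and $\asymp$ means equality up to such constants.

## 2 ALGORITHMS

### 2.1 PowerSGDM with constant parameters

Given $\alpha>0$, $\beta\in[0,1)$ and $x_1\in\mathbb R^n$, the method is

$$v_1=0,\qquad v_{t+1}=\beta v_t-\alpha\sigma(g_t),\qquad x_{t+1}=x_t+v_{t+1},\tag{1}$$

where $g_t=\nabla f(x_t)+\xi_t$. When all $\xi_t$ vanish it is called PowerGDM. Setting $\delta=\frac{1-\beta}{1+\beta}$ and $a=\frac{2\alpha}{1+\beta}$ gives the symmetric form

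$$v_{t+1}-v_t+\delta(v_{t+1}+v_t)=-a\,\sigma(g_t).\tag{2}$$

### 2.2 An energy for the powered force

The idea is easiest to see for the flow $\ddot x+r\dot x+\sigma(\nabla f(x))=0$ with smooth $f$. Differentiation gives

$$\frac{d}{dt}\Big[\tfrac12\dot x^\top\nabla^2f\,\dot x+\Phi(\nabla f)+r\,\nabla f\cdot\dot x+r^2f\Big]=-r\|\nabla f\|_q^q+\tfrac12\nabla^3f[\dot x,\dot x,\dot x].\tag{3}$$

The term $\Phi(\nabla f)$ is the Lyapunov function used by Yuan et al. (2016) for the strongly convex flow without momentum. Identity (3) requires no convexity.

The velocity is proportional to a moving average of $\sigma(\nabla f)$. The last term of (3) thus has degree $3\gamma$ in the gradient, while the dissipation has degree $1+\gamma$. The two degrees agree at $\gamma=1/2$. Our upper bound comes from a discrete version of (3).

## 3 CONVERGENCE ANALYSIS

**Assumption 3.1** *The function $f$ is $C^2$, with $\|\nabla^2f(x)\|\le1$ and $\|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\|_p^\nu$ for all $x,x'$.*

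**Assumption 3.2** *With $f^\star=\inf f$, we have $f(x_1)-f^\star\le\Delta$, where $\Delta\ge1$.*

If the two constants in Assumption 3.1 are instead $L$ and $M$, replace $f$ by $f(rx)/(Lr^2)$ with $r=(L/M)^{1/\nu}$. This only rescales $\alpha$.

### 3.1 An accelerated upper bound

**Theorem 3.1** *There are $B,C,\varepsilon_0>0$, depending only on $\gamma,\nu$, with the following property. For $0<\varepsilon\le\varepsilon_0$, choose*

$$h=\varepsilon^{\zeta/(2q)},\qquad a=h^2\varepsilon^{1-\gamma},\qquad\delta=Bh^{2+\gamma}.\tag{4}$$

*Under Assumptions 3.1 and 3.2, for any errors $\xi_t$ and any $T\ge C\Delta\varepsilon^{-2+\chi}$, method (1) satisfies*

$$\Big(\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_q^q\Big)^{1/q}\le\max\Big\{\varepsilon,\ \varepsilon^{-\zeta/(2\gamma)}\Big(\frac1T\sum_{t=1}^T\|\xi_t\|_q^q\Big)^{1/q}\Big\}.$$

The proof is in Supplementary Material A.

**Remark 3.1** *The bound holds pathwise. With an unbiased oracle of Euclidean variance at most $\hat\sigma^2$, mini-batches of size at least $n^{(1-\gamma)/(1+\gamma)}\hat\sigma^2\varepsilon^{-2-\zeta/\gamma}$ make the expected left side at most $2\varepsilon$. The improvement is in the number of iterations. We claim none in the number of samples.*

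### 3.2 A matching lower bound

**Theorem 3.2** *There are $c,\varepsilon_0>0$, depending only on $\gamma,\nu$, with the following property. For every $0<\varepsilon\le\varepsilon_0$, $\Delta\ge1$, $\alpha>0$ and $\beta\in[0,1)$, there are $f:\mathbb R^2\to\mathbb R$ and $x_1$ satisfying Assumptions 3.1 and 3.2 for which PowerGDM has*

$$\|\nabla f(x_t)\|_q>\varepsilon\qquad\text{for all }t\le c\,\Delta\,\varepsilon^{-2+\chi}.$$

The proof is in Supplementary Material B.

**Remark 3.2** *Three obstructions determine the exponent. A small effective learning rate is slow on a long slope. With too little friction, an oscillation on a quadratic can lock to the iteration grid and gain energy from the singularity of $\sigma$ at zero. Finally, $\sigma$ under-weights short, steep ascents, so the method can climb a staircase. The last two obstructions prevent it from ever reaching accuracy $\varepsilon$.*

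## 4 CHOICE OF THE HYPER-PARAMETERS

**Corollary 4.1** *With optimally chosen constant $\alpha,\beta$, the worst-case complexity of PowerGDM is $\Theta(\Delta\varepsilon^{-2+\chi})$. Over $\gamma\in(0,1)$, the exponent $2-\chi$ is uniquely minimized at*

$$\gamma^\star=\frac1{1+\nu},\qquad\text{where}\quad\chi=\frac{\nu}{2(1+\nu)(2+\nu)}.$$

*Proof:* The first claim combines the two theorems. For $\gamma\le\gamma^\star$, $\chi$ is a positive multiple of $\gamma/(1+\gamma)$, which increases. For $\gamma\ge\gamma^\star\ge1/2$, it equals $\gamma(1-\gamma)/(2+2\gamma)$, whose derivative has the sign of $1-2\gamma-\gamma^2<0$. ■

Although our norms depend on $\gamma$, this comparison does not depend on the norms. The lower bound is two-dimensional, so the same exponents hold under Euclidean assumptions in every fixed dimension $n\ge2$.

For a Lipschitz Hessian, the tuning (4) at the best power reads

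$$\gamma=\tfrac12,\qquad\alpha\asymp\varepsilon^{5/6},\qquad1-\beta\asymp\varepsilon^{5/12}.$$

In the original units, for $\Delta\ge L^3/M^2$ and small $\varepsilon$, the complexity is $\Theta(\Delta L^{5/6}M^{1/12}\varepsilon^{-23/12})$.

## 5 CONCLUSION

PowerSGDM accelerates on non-convex functions with Hölder Hessians, and the regularity of the Hessian determines the best power in $(0,1)$. These are worst-case statements about constant parameters, and we have not optimized the constants. They do not cover learning rate schedules or the endpoints $\gamma\in\{0,1\}$.

# Supplementary Material

## A CONVERGENCE ANALYSIS OF POWERSGDM

### A.1 The trapezoid rule for the Powerball function

For real $u,v$, define

$$\tau(u,v)=\frac{|v|^q-|u|^q}{q}-\frac{\sigma(u)+\sigma(v)}2(v-u).$$

This function is antisymmetric and positively homogeneous of degree $q$. For $(u,v)\ne(0,0)$,

$$|\tau(u,v)|\le C|v-u|^3(|u|+|v|)^{\gamma-2}.\tag{5}$$

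To see this, normalize $|u|+|v|=1$. If $|v-u|\le1/2$, the segment between $u$ and $v$ stays at distance at least $1/4$ from zero, and the usual trapezoid estimate applies. Otherwise use the boundedness of $\tau$.

**Lemma A.1** *Let $y_1,\dots,y_T$ be real, $d_t=y_t-y_{t-1}$ and $b_t=d_{t+1}-d_t$. For integers $1\le m\le T/2$,*

$$\sum|d_t|^q\le C\Big(m^{-q}\sum|y_t|^q+m^q\sum|b_t|^q\Big),$$

$$\sum|\tau(y_{t-1},y_t)|\le C\Big(m^{-1}\sum|d_t|^q+m^\gamma\sum|b_t|^q\Big).$$

*Proof:* One of $[t-1,t-1+m]$ and $[t-m,t]$ lies in $[1,T]$. The mean slope of $y$ on that interval differs from $d_t$ by at most $\sum_{|j-t|\le m}|b_j|$. Minkowski's inequality gives the first claim.

For the second, split $\{2,\dots,T\}$ into windows of length between $m$ and $2m$. On one window, put $V=\max|d_t|+\sum|b_t|$. Divide this window greedily into runs: a run starting at $j$ continues while $|d_t-d_j|\le|d_j|/2$.

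A run with $d_j=0$ contributes nothing. On any other run, $y$ is monotone with increments comparable to $|d_j|$. By (5), the run contributes at most

$$C|d_j|^q\sum_{i\ge1}i^{\gamma-2}\le C|d_j|^q.$$

Every run except the last has $|d_j|\le2\sum_{t\in\text{run}}|b_t|$. Hence $\sum_j|d_j|\le2V$, and the window contributes at most $CV^q$. Finally, $V\le\min|d_t|+2\sum|b_t|$. Apply Hölder's inequality and sum over the windows. ■

### A.2 Proof of Theorem 3.1

Let $\mu=\min\{\nu,p-2\}$. Then

$$\zeta=\frac{\mu}{1+\mu},\qquad2+\mu\le p,\qquad(1+\mu)q\le p.$$

Assumption 3.1 makes the Hessian $\mu$-Hölder with constant $2$. It also gives the standard bound $\|\nabla f\|_q^2\le2(f-f^\star)$.

Until $B\ge1$ is fixed at the end, constants $C$ do not depend on it. We take $\varepsilon$ so small that $h\le1/2$ and $Bh^\gamma\le1$. Thus $\delta\le h^2\le1/4$ and $h^2\le h^q\le1/B$.

Set $x_t=x_1$ for $t\le1$, and write

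$$y_t=\nabla f(x_t),\quad d_t=y_t-y_{t-1},\quad b_t=d_{t+1}-d_t,\quad u_t=v_{t+1}-v_t,\quad e_t=\sigma(g_t)-\sigma(y_t).$$

For $r\in\{p,q\}$, let $[z]_r=(T^{-1}\sum_{t=1}^T\|z_t\|_r^r)^{1/r}$, omitting $t=T$ for $u$ and $b$. Put $G=[y]_q$ and $S=TG^q$. Since $h^p=\varepsilon^{\zeta/(2\gamma)}$, failure of the theorem means

$$G>\varepsilon\qquad\text{and}\qquad[\xi]_q<h^pG.$$

We assume both and bound $T$. We may also assume $T\ge4/h$.

**Step 1: sizes of the differences.** Define $\ell=aG^\gamma/\delta^2$ and $W=a\delta^{-1/q}S^{1/p}$. By (4), $a/\delta^2=B^{-2}\varepsilon^{1-\gamma-\zeta}$. Since $1-\gamma-\zeta\ge0$ and $\varepsilon<G$,

$$a\le B^{-2}\delta^2,\qquad\ell^{1+\mu}\le B^{-2}G,\qquad T\delta^2\ell^{2+\mu}\le B^{-2}aS.\tag{6}$$

Hölder continuity of $\sigma$ gives $[e]_p\le2h^qG^\gamma$, so $[\sigma(g)]_p\le3G^\gamma$. Apply Minkowski's and Hölder's inequalities to $v_{t+1}=-\alpha\sum_{j<t}\beta^j\sigma(g_{t-j})$, and then use (1). This yields

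$$[v]_p\le C\delta\ell,\qquad[u]_p\le C\delta^2\ell=CaG^\gamma,\qquad\max_{t\le T}\|v_t\|_p\le CW.\tag{7}$$

Let $H_t=\int_0^1\nabla^2f(x_{t-1}+\theta v_t)\,d\theta$. Then $d_t=H_tv_t$ and $b_t=H_{t+1}u_t+(H_{t+1}-H_t)v_t$. Because $(1+\mu)q\le p$,

$$[b]_q\le[u]_p+C[v]_p^{1+\mu}\le C(aG^\gamma+\delta G)\le Ch^2G.$$

Apply Lemma A.1 to each coordinate with $m=\lceil1/h\rceil$. For $Q=\sum_{t=2}^T\sum_i\tau(y_{t-1,i},y_{t,i})$, we obtain

$$[d]_q\le ChG,\qquad|Q|\le Ch^{2+\gamma}S=C\delta S/B.\tag{8}$$

**Step 2: variation of the Hessian.** We bound

$$R=\sum_{t=1}^{T-1}v_t^\top(H_{t+1}-H_t)v_{t+1}.$$

Let $k=\lceil1/\delta\rceil$, and define

$$\bar H_t=\frac1k\sum_{j=0}^{k-1}H_{t-j},\qquad E_t=H_t-\bar H_t,\qquad\rho_t=\sum_{j=0}^k\|v_{t-j}\|_p.$$

Then $\|\bar H_{t+1}-\bar H_t\|\le2\delta\rho_{t+1}^\mu$, $\|E_t\|\le2\min\{1,\rho_t^\mu\}$ and $[\rho]_p\le C\ell$. Summation by parts, using symmetry of $E_t$ and $v_1=0$, gives

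$$R=\sum_{t=1}^{T-1}v_t^\top(\bar H_{t+1}-\bar H_t)v_{t+1}+v_{T-1}^\top E_Tv_T-\sum_{t=2}^{T-1}v_t^\top E_t(u_t+u_{t-1}).$$

The terms of both sums are bounded by products of total degree $2+\mu\le p$. Hölder's inequality in time, together with (6) and (7), therefore gives

$$|R|\le CW^2+CT\delta^3\ell^{2+\mu}\le CW^2+CB^{-2}a\delta S.\tag{9}$$

**Step 3: the energy identity.** Put $K_t=v_t\cdot d_t$ and $\mathcal K=\sum_{t=2}^TK_t$. These quantities may be negative. We have

$$u_t\cdot(d_t+d_{t+1})=K_{t+1}-K_t-v_t^\top(H_{t+1}-H_t)v_{t+1},$$

$$(v_t+v_{t+1})\cdot(d_t+d_{t+1})=2K_t+2K_{t+1}-u_t\cdot b_t.$$

Take the inner product of (2) with $d_t+d_{t+1}$ and sum over $1\le t<T$:

$$\begin{aligned}4\delta\mathcal K={}&2a\big(\Phi(y_1)-\Phi(y_T)+Q\big)+a\,\sigma(y_T)\cdot d_T-(1-2\delta)K_T\\&+R+\delta\sum u_t\cdot b_t-a\sum e_t\cdot(d_t+d_{t+1}).\end{aligned}$$

The terms containing $d_T$ and $K_T$ are at most $CW^2$, since $a\|\sigma(y_T)\|_p\le W$. The last two sums, with their prefactors, are bounded by $C\delta ah^2S$ and $Cah^{2+\gamma}S$. With (8) and (9), this gives

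$$\mathcal K\le\frac a{2\delta}\big(\Phi(y_1)-\Phi(y_T)\big)+\frac{CW^2}\delta+\frac{CaS}B.\tag{10}$$

**Step 4: the descent identity.** Now take the inner product of (2) with $y_t$ and sum over $1\le t<T$:

$$a(S-\|y_T\|_q^q)=\mathcal K-(1-\delta)y_T\cdot v_T-\delta\sum(y_t+y_{t+1})\cdot v_{t+1}-a\sum e_t\cdot y_t.$$

The Hölder bound on the Hessian gives

$$\big|(y_t+y_{t+1})\cdot v_{t+1}-2\big(f(x_{t+1})-f(x_t)\big)\big|\le C\|v_{t+1}\|_p^{2+\mu}.$$

By (6) and (7), these errors contribute at most $CaS/B$. So does the sum containing $e_t$. The terminal terms satisfy

$$|y_T\cdot v_T|\le\delta\|y_T\|_q^2+\frac{\|v_T\|_p^2}{4\delta}\le2\delta\big(f(x_T)-f^\star\big)+\frac{CW^2}\delta,\qquad a\|y_T\|_q^q\le\frac a{2\delta}\Phi(y_T).$$

Substituting (10), we find

$$aS\le2\delta\Delta+\frac a{2\delta}\Phi(y_1)+\frac{CW^2}\delta+\frac{CaS}B.$$

Here $\Phi(y_1)\le2\Delta$ and $a/\delta\le\delta$. Since $2/p<1$, (6) also gives

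$$\frac{W^2}\delta=\frac{a^2}{\delta^3}(\delta S)^{2/p}\le\frac{a^2}{\delta^3}(1+\delta S)\le B^{-2}(\delta+aS).$$

Fix $B$ large enough to absorb the multiples of $aS$. Then $T\varepsilon^q<S\le C\delta\Delta/a$, that is,

$$T<CB\Delta\varepsilon^{-2}h^\gamma=CB\Delta\varepsilon^{-2+\chi}.$$

For larger $T$ the theorem cannot fail. ■

## B LOWER BOUNDS FOR POWERGDM

### B.1 Oscillations started from rest

On $f(x)=\lambda x^2/2$, the gradients of PowerGDM are $(a\lambda)^{1/(1-\gamma)}y_t$, where

$$(1+\delta)d_{t+1}-(1-\delta)d_t=-\sigma(y_t),\qquad d_t=y_t-y_{t-1}.\tag{11}$$

A solution *starts from rest* if $d_1=0$.

**Lemma B.1** *Fix $\delta_0>0$. For every $\delta\in[\delta_0,1]$, some solution of (11) starts from rest and has $|y_1|\le C$ and $\inf_t|y_t|\ge c$. Here $c,C$ depend only on $\gamma,\delta_0$.*

*Proof:* Let $\Psi$ be one step of (11) followed by a change of sign. It maps $(y,d)$ to $(y',d')$, where

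$$\sigma(y)=(1+\delta)d'+(1-\delta)d,\qquad d'=y+y'.\tag{12}$$

It fixes $(r,2r)$, where $r^{1-\gamma}=1/4$. Up to sign, its multipliers there are the roots of $(1+\delta)z^2+(4\gamma-2)z+1-\delta$. These lie in the open unit disc, so the fixed point attracts.

Suppose $\delta<1$. Then $\Psi$ is a homeomorphism of the plane that multiplies area by $\beta\in(0,1)$. The basin $\mathcal B$ is an increasing union of preimages of a small ellipse, so it is open and connected. Since $\Psi(\mathcal B)=\mathcal B$, it has infinite area.

Let $\mathcal A\subset\mathcal B$ consist of the points whose whole forward orbit has $d>0$. This set is open and nonempty. On $\mathcal A$, (12) gives $y,y'>0$ and $y^\gamma>d'>y$. Hence $y<1$ and $(1-\delta)d<1$, so $\mathcal A$ is bounded.

Therefore $\mathcal B$ contains a boundary point of $\mathcal A$. Its orbit has $d\ge0$, with equality at least once and only finitely often. Start at the last state with $d=0$. By (12), the orbit from there has $y>0$ throughout, and $y\to r$. If $\delta=1$, start at $(r,0)$ instead.

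In both cases the orbit enters a small trapping ellipse after finitely many steps. The same starting point therefore works, with a uniform positive lower bound, for all nearby $\delta$. Compactness of $[\delta_0,1]$ finishes the proof. ■

The next proof combines three classical ideas: comparison for sublinear equations (cf. Brezis & Oswald, 1986), endpoint corrections to the trapezoid rule (Navot, 1961), and topological shooting (Ważewski, 1947).

**Lemma B.2** *There are $N_0,c_0$ such that, for every integer $N\ge N_0$ and $0<\delta\le c_0N^{-2-\gamma}$, some solution of (11) starts from rest, has $|y_1|\le CN^{2/(1-\gamma)}$, and satisfies*

$$|y_t|\ge cN^{2/(1-\gamma)}\qquad\text{whenever }\operatorname{dist}\big(t,(\mathbb Z+\tfrac12)N\big)\ge N/10.$$

*Proof:* Extend solutions to real times by linear interpolation. An *arch* is the absolute value of a solution between consecutive zeros. All limits are as $N\to\infty$, uniformly in $\delta\le N^{-2-\gamma}$.

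**Step 1: the continuum limit.** For $Y(s)=N^{-2/(1-\gamma)}y(Ns)$, equation (11) is a discretization of $Y''=-\sigma(Y)$ with step $1/N$ and friction of order $N\delta\to0$.

The limit equation has unique solutions for nonzero data. Indeed, it is locally Lipschitz where $Y\ne0$, and near a zero of $Y$ conservation of energy gives a separable equation with $Y'\ne0$. Its nonzero solutions are periodic. By scaling, the half-period is a constant times a positive power of the energy. Call the half-period associated with a state $(Y,Y')$ its *nominal length*.

Sublinear growth of $\sigma$ bounds the discrete solutions on bounded rescaled time intervals. The Arzelà–Ascoli argument and uniqueness then give uniform convergence of values and slopes on such intervals, uniformly over compact sets of nonzero data.

In particular, suppose the nominal length at a zero is $P\in[1/2,2]$. Then the next zero occurs after time $(P+o(1))N$, and the nominal length there is $P+o(1)$. This zero is transversal and depends continuously on the data. From rest the same holds, with time $(P/2+o(1))N$.

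**Step 2: comparison.** *If the interval of an arch $z$ is contained in that of an arch $y$, then $z\le y$ on the smaller interval.*

Otherwise the maximum $\rho$ of $z_t/y_t$ over interior integers exceeds $1$. The function $\rho y-z$ is nonnegative on the smaller interval and vanishes at a maximizing $t$. Its left slope there is nonpositive, and its right slope is nonnegative. Equation (11) gives

$$0\le z_t^\gamma-\rho y_t^\gamma=(\rho^\gamma-\rho)y_t^\gamma<0,$$

a contradiction. Consequently, at a shared non-integer endpoint, the speed (absolute slope) of $z$ is at most that of $y$.

**Step 3: arches of length exactly $N$.** Fix $\theta\in(0,1)$. By Step 1 and the intermediate value theorem, there is an arch $z$ on $[-\theta,N-\theta]$. Let $D,D'$ be its initial and final speeds, and let $d_t$ be the increments of the underlying solution. Step 1 gives

$$D\asymp N^{q/(1-\gamma)},\qquad D'/D\to1,\qquad|d_t|\le CD,\qquad z_t\ge c_\theta D\min\{t+1,N-t\}\quad(0\le t<N).$$

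For fixed $t$, it also gives $z_t/D\to\theta+t$ and $z_{N-1-t}/D\to1-\theta+t$.

Multiply (11) by $d_t+d_{t+1}$ and sum over $0\le t<N$:

$$D^2-D'^2=\delta\sum(d_t+d_{t+1})^2+z_0^\gamma D-z_{N-1}^\gamma D'+\frac2q(z_{N-1}^q-z_0^q)-2\sum_{t=0}^{N-2}\tau(z_t,z_{t+1}).$$

By (5), dominated convergence applies to each half of the last sum after division by $D^q$. Thus

$$\frac{D^2-D'^2}{D^q}=Z(\theta)-Z(1-\theta)+o(1)+O(\delta N^{2+\gamma}),$$

where

$$Z(\theta)=\theta^\gamma-\frac2q\theta^q-2\sum_{j\ge0}\tau(\theta+j,\theta+j+1).$$

The definition of $\tau$ gives $Z(\theta)-Z(1+\theta)=2\theta^\gamma$. Also, $Z$ is Lipschitz near $1$, because $\frac d{du}\tau(u,u+1)=O(u^{\gamma-3})$ for $u\ge1/2$. Hence

$$Z(\theta)-Z(1-\theta)=2\theta^\gamma+O(\theta)\qquad(\theta\to0).$$

Since $\gamma<1$, this is positive at some fixed $\theta_0\in(0,1/2)$. For small $c_0$ and large $N$, we conclude that

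$$D'<D\ \text{ if }\theta=\theta_0,\qquad D'>D\ \text{ if }\theta=1-\theta_0.\tag{13}$$

**Step 4: shooting.** Choose $\phi_-\in\mathbb Z-\theta_0$ and $\phi_+\in\mathbb Z+\theta_0$ within distance $1$ of $0.45N$ and $0.55N$, respectively. Start from rest, with $y_1>0$ in the interval $I$ corresponding to nominal lengths $[0.8,1.2]$. Let $t_k$ be the $k$-th zero and $\phi_k=t_k-(k-1)N$.

While $\phi_1,\dots,\phi_k\in[\phi_-,\phi_+]$, all completed arches have length in $[0.8N,1.2N]$. By Step 1 and induction, the nominal length at $t_k$ lies in $[0.7,1.3]$. So $t_{k+1}$ exists and is continuous in $y_1$. In this situation we claim that

$$\phi_k=\phi_+\ \Rightarrow\ \phi_{k+1}>\phi_+,\qquad\phi_k=\phi_-\ \Rightarrow\ \phi_{k+1}<\phi_-.\tag{14}$$

For $k=1$, this follows from $t_2-t_1=2t_1+o(N)$. Let $k\ge2$ and $\phi_k=\phi_+$. The preceding arch has length at least $N$. By Step 2, the speed at $t_k$ is at least the value $D'$ for $\theta=1-\theta_0$. If the following arch had length at most $N$, that same speed would be at most $D$, contradicting (13). The case $\phi_k=\phi_-$ uses $\theta=\theta_0$ and the reversed inequalities.

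Consider the set of $y_1\in I$ for which $(\phi_k)$ first leaves $(\phi_-,\phi_+)$ upward, and the set for which it first leaves downward. They are disjoint, and they are relatively open by continuity and (14). Each contains an endpoint of $I$. Since $I$ is connected, some $y_1$ belongs to neither.

For this solution, $|t_k-(k-\frac12)N|\le N/20+1$ for all $k$. Every time specified in the lemma is thus at distance at least $N/25$ from the zeros. Step 1, applied to the initial segment and to each arch, gives the stated bounds. ■

### B.2 Climbing a staircase

**Lemma B.3** *There is $w>0$, depending only on $\gamma$, with the following property. If $1-\beta\le\eta\le w$, there is a smooth $F:\mathbb R^2\to\mathbb R$ on which PowerGDM, with learning rate $\eta^2$ and $x_1=0$, has $\|\nabla F(x_t)\|_q\ge1$ for all $t$. Moreover, $F(0)-\inf F\le120$, and the second and third derivatives of $F$ are bounded by $C$.*

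*Proof:* Choose $J$ so large that $J^\gamma\ge20$ and $Jw\ge30$, where $w=J^{-\gamma}/200$. This is possible because $\gamma<1$. Let $k=\lceil1/\eta\rceil$.

We take $F$ to be a sum of functions $F_1,F_2$ of the separate coordinates. In one coordinate, with $v_t=\eta\omega_t$, the iteration is

$$\omega_{t+1}=\beta\omega_t-\eta\,\sigma(F_i'(x_t)),\qquad x_{t+1}=x_t+\eta\omega_{t+1}.$$

We define $F_i'$ as the iterate moves to the right. It equals $-1$ except on *walls*. A wall begins at the current iterate. On it, $F_i'$ rises from $-1$ to $J$ over a length $w$, stays at $J$ on a plateau, and returns to $-1$ over a length $w$. Both ramps use fixed smooth monotone profiles. The plateau ends at the first iterate that is at least $2w$ beyond the start of the wall and has $\omega\le1/2$. Walls begin at times $2k,6k,10k,\dots$ in the first coordinate and $4k,8k,12k,\dots$ in the second.

We show inductively that each wall is entered with $\omega\in[1/2,6]$, crossed within $k$ steps with $\omega\in[1/4,7]$, and left with $\omega\le1$.

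Each wall is preceded by between $k$ and $4k$ steps with slope $-1$, starting from $\omega\in[0,1]$. The entry speed therefore lies between $1-(1-\eta)^k\ge1/2$ and $1+4k\eta\le6$.

For $\omega\in[0,7]$, one step changes $\omega$ by at most $2\eta J^\gamma$. So $\lceil8w/\eta\rceil\le9w/\eta$ steps change it by less than $0.1$. If the speed stays above $1/4$, these steps cover distance at least $2w$. The first $2w$ of the wall is thus crossed within that many steps, with $\omega\in[0.4,6.1]$.

Each plateau step reduces $\omega$ by at least $20\eta$. The plateau therefore ends within another $0.3/\eta+1$ steps, with $\omega\in[0.4,0.5]$. The last ramp takes at most $9w/\eta$ steps, with $\omega\in[0.3,0.6]$. The total is at most $k$ steps, which completes the induction.

The two coordinates are never on walls simultaneously, so one partial derivative always equals $-1$. The first wall starts within distance $28k\eta\le30$ of the origin, and consecutive starts are at most that far apart. The slope is at least $-1$ everywhere, and each plateau raises $F_i$ by at least $Jw\ge30$. Hence $F_i\ge F_i(0)-60$. The fixed ramp profiles give the derivative bounds. ■

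### B.3 Proof of Theorem 3.2

Given $\alpha,\beta$, define $a,\delta$ as in (2), and now define $h$ by $h^2=a\varepsilon^{\gamma-1}$. The constant $\delta_0$ is fixed in Case 3, then $c_1$ in Case 5, and finally $\varepsilon_0$ is taken small. A function of one variable is extended to $\mathbb R^2$ by ignoring the second coordinate.

**Case 1: $\delta/h^2\ge c_1\varepsilon^\chi$.** Start at $0$. Let $f'=-2\varepsilon$ on $(-\infty,\Delta/(4\varepsilon)]$, let it rise smoothly to zero over the next unit interval, and let it vanish afterwards. Both assumptions hold for small $\varepsilon$. Each step has length at most

$$\frac{\alpha(2\varepsilon)^\gamma}{1-\beta}\le\frac{\varepsilon h^2}\delta.$$

The gradient norm therefore equals $2\varepsilon$ for all $t\le\frac14c_1\Delta\varepsilon^{-2+\chi}$.

From now on assume $\delta/h^2<c_1\varepsilon^\chi$. We construct functions on which the gradient norm exceeds $\varepsilon$ forever.

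**Case 2: $h^2\ge2/\varepsilon$.** Let $x_t$ be the scalar trajectory generated by the constant gradient $-2\varepsilon$. Its steps have length at least $\alpha(2\varepsilon)^\gamma\ge1$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi'(0)=-1$. Then $f(x)=2\varepsilon\sum_t\psi(x-x_t)$ satisfies both assumptions and generates this trajectory.

In the remaining cases, $h^2<2/\varepsilon$.

**Case 3: $\delta\le\delta_0\min\{1,h\}^{2+\gamma}$.** For a large constant $A$, put

$$N=\max\{N_0,\lceil A/h\rceil\},\qquad\lambda=\frac{A^2}{2h^2N^2}\le\frac12,\qquad f(x)=\frac\lambda2\|x\|_2^2\quad(x\in\mathbb R^2).$$

Choose $\delta_0$, depending on $A$, so that Lemma B.2 applies to both $N$ and $2N$. Use these two solutions in the two coordinates.

Their exceptional times lie within $N/10$ of $(\mathbb Z+\frac12)N$ and within $N/5$ of $(2\mathbb Z+1)N$, respectively. These sets are disjoint. Hence, for all $t$ and sufficiently large $A$,

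$$\|\nabla f(x_t)\|_q\ge c\,\varepsilon(\lambda h^2N^2)^{1/(1-\gamma)}=c\,\varepsilon(A^2/2)^{1/(1-\gamma)}>\varepsilon.$$

The Hessian is constant with norm at most $2\lambda\le1$. The initial gap is at most $C\varepsilon^2/\lambda\le C\varepsilon^2\max\{1,h^2\}\le1$.

**Case 4: $\delta>\delta_0$.** Here $h^2>\delta_0\varepsilon^{-\chi}/c_1$. Take $f(x)=\lambda x^2/2$ with $\lambda=A'/h^2$, and use the solution from Lemma B.1. For a large constant $A'$, all gradient norms exceed $\varepsilon$. For small $\varepsilon$, we have $\lambda\le1$, and the initial gap is at most $C\varepsilon^2h^2\le1$.

**Case 5: $\delta_0h^{2+\gamma}<\delta\le\delta_0$.** This is the only remaining possibility. We have $\delta_0h^\gamma<\delta/h^2<c_1\varepsilon^\chi$ and $h<1$. Since $p\chi=\zeta/2$,

$$\delta\le\delta_0^{-1/\gamma}c_1^p\,h\,\varepsilon^{\zeta/2}.\tag{15}$$

We use $f(x)=G\ell\,F(x/\ell)$, where $F$ comes from Lemma B.3 and $\ell=A''G^{1/(1+\nu)}$. The Hessian norm, its Hölder constant and the initial gap are at most

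$$CG/\ell,\qquad CG/\ell^{1+\nu},\qquad120\,G\ell,$$

respectively. Fix $A''$ large and then $G_0\le1$ small, so that all three are at most $1$ whenever $G\le G_0$.

Choose $G=2\varepsilon$ if $\zeta=\nu/(1+\nu)$, and $G=G_0$ otherwise. In the variable $x/\ell$, the learning rate is $\eta^2=\alpha G^\gamma/\ell$. For either choice of $G$,

$$\eta\asymp h\,\varepsilon^{\zeta/2},$$

with constants independent of $c_1$. Thus $\eta\le w$ for small $\varepsilon$. By (15), $1-\beta\le2\delta\le\eta$ once $c_1$ is small enough. Lemma B.3 applies and gives $\|\nabla f(x_t)\|_q\ge G>\varepsilon$ for all $t$. ■
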